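# Sharp Misspecification Bounds for Distributionally Robust Offline Reinforcement Learning with Soft State Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear models of distributionally robust offline reinforcement learning (RL) perturb the latent factors of a soft state aggregation, but real environments have this form only approximately. We ask how much an error in the transition model is amplified before it reaches the learned policy. We answer in terms of two properties of the data: the smallest mass $m$ that a factor receives, and the smallest eigenvalue $\kappa$ of the mass-normalized feature covariance. For every fixed $\kappa$, the usual argument gives amplification $m^{-1/2}$.

We determine the exact order. It is bounded if $\kappa>1/2$, it is $\log(1/m)/\log\log(1/m)$ if $\kappa=1/2$, and it is $m^{-1/p}$ if $\kappa<1/2$, where $p>2$ solves
$$\arcsin\sqrt\kappa=\max_{0\le x\le1}\big(\arctan x-\arctan x^{p-1}\big).$$
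Least-squares value iteration attains this order, and no algorithm improves on it. The resulting error floor is sharp for every horizon $H\ge2$ and every Kullback–Leibler (KL) radius, including radius zero. Once the radius reaches $1/H$, the lower bound holds even when the transition kernel is known exactly.

## 1 Introduction

Offline RL learns a policy from logged trajectories. Its distributionally robust version asks that the policy also perform well when the dynamics change. For large state spaces, Ma et al. (2022) proposed to write each transition as a known mixture of $d$ unknown factors and to let an adversary perturb each factor separately. This $d$-rectangular ambiguity set keeps the robust Bellman operator linear, and it has become a standard model.

The factors are never observed. They are recovered by regression, which can magnify any error in the model. For general linear features the magnification is of order $\sqrt d$. For hard state aggregation, regression is averaging and there is none. Soft aggregation lies between these cases: its features are probability vectors, but its regression weights can be negative.

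Ma et al. state that an $\ell_1$ error $\xi$ in the kernel leaves an error floor of only $H(H-1)\xi/2$ on well-explored data. This would put soft aggregation on the side of hard aggregation. Their proof has a gap (Section 4.3), and the direct repair brings back the square root. We therefore ask:

*How soft can a state aggregation be before misspecification is amplified, and how large is the amplification after that point?*

Our contributions are as follows.

1. We find the exact order of the worst-case amplification of least squares for every $\kappa\in(0,1)$. It has a phase transition at $\kappa=1/2$, and its exponent is always strictly below $1/2$.
2. We give a robust least-squares value iteration that inherits this bound. It needs no knowledge of $\xi$, $\kappa$ or $m$, and no lower bound on the KL dual variable.
3. We prove a matching lower bound on the error floor of every algorithm. The hard instances are built from the tent features that Ma et al. use in their option-pricing experiment.
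4. We extend the upper bound to partial coverage and the lower bound to a known kernel. The second extension separates $d$-rectangular robust RL from both non-robust and $(s,a)$-rectangular RL.

### 1.1 Related Work

**Robust RL with linear features:** Factor-wise ambiguity sets are due to Goyal and Grand-Clément (2023). After Ma et al. (2022), the offline problem was studied by Blanchet et al. (2023), Liu and Xu (2024), and Wang, Shi and Chi (2024), and in regularized form by Tang, Liu and Xu (2025). Their main results concern the statistical error under an exactly linear kernel. We study the error that remains with infinite data.

**Misspecification:** Du et al. (2020) and Lattimore, Szepesvári and Weisz (2020) established the $\sqrt d$ amplification for general features. Amortila, Jiang and Szepesvári (2023) found optimal approximation factors for off-policy value estimation. Amortila, Cao and Krishnamurthy (2024) removed amplification under a bounded density ratio on the observed covariates. Their argument does not apply to latent factors.

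The closest work is by Maran and Szepesvári (2025, 2026). They show that the Lebesgue constant of the projection governs the amplification of least squares, and they bound or reduce it for particular bases and kernels. We compute its extremal order over all soft aggregations with given $(\kappa,m)$, and show that this order binds every algorithm.

**Markov operators:** Our upper bound starts from the two-point inequality of Liskevich and Semenov (1993), which we reprove for a wider class of test functions. An equivalent constant, with its extremal two-point laws, appears in the $L^p$ Poincaré inequality of Heilman, Mossel and Oleszkiewicz (2017, Corollary 3.3). That invertibility on $L^2$ extends to some nearby $L^p$ is a general principle of Shneiberg (1974). To our knowledge, the bound at the critical exponent, the matching designs and the consequences for RL are new.

## 2 Preliminary

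### 2.1 MDP Structure and Notations

We consider an episodic MDP with finite state and action spaces, horizon $H$, a fixed initial distribution, and known rewards $r_h(s,a)\in[0,1]$. Policies are Markov and may be randomized. We write $\mathbb 1_i$ for the $i$-th basis vector and $\mathbf 1$ for the all-ones vector. Positive constants $c_\kappa,C_\kappa,m_\kappa$ depend only on $\kappa$ and may change between occurrences.

### 2.2 Robust Soft State Aggregation

A known feature map $\phi(s,a)$ takes values in the probability simplex of $\mathbb R^d$. The factors $\psi_{h,1},\dots,\psi_{h,d}$ are unknown distributions over states. For $\rho\ge0$, the ambiguity set $\mathcal P$ consists of the kernels
$$P'_h(\cdot\mid s,a)=\sum_i\phi_i(s,a)\psi'_{h,i},\qquad D_{\rm KL}(\psi'_{h,i}\|\psi_{h,i})\le\rho\quad\text{for all }h,i.$$
Let $R(\pi)$ be the smallest expected return of $\pi$ over $\mathcal P$, and let $\operatorname{SubOpt}(\pi)=\max_{\pi'}R(\pi')-R(\pi)$. The case $\rho=0$ is non-robust RL.

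**Lemma 2.1** (Hu and Hong, 2013). *For a distribution $\psi$ and a function $V$ on a finite set,*
$$\min_{D_{\rm KL}(\psi'\|\psi)\le\rho}\mathbb E_{\psi'}V=\sup_{\beta>0}\big\{-\beta\log\mathbb E_\psi e^{-V/\beta}-\beta\rho\big\}.$$

This value depends only on the distribution function $F$ of $V$ under $\psi$, and we call it $\sigma(F)$. Since $\phi\ge0$, one choice of factors is worst for all $(s,a)$ at once. Backward induction therefore gives the robust Bellman equations, for every policy and for the optimal policy $\pi^*$, with operator
$$(\mathbb B_hV)(s,a)=r_h(s,a)+\sum_i\phi_i(s,a)\,\sigma(F^V_{h,i}),\qquad F^V_{h,i}(t)=\psi_{h,i}\{V\le t\}.$$
This operator is monotone and nonexpansive in the supremum norm.

The radius enters our bounds through the largest probability that the adversary can give to an event of probability $x$:
$$G(x)=\max\{q\in[0,1]:\operatorname{kl}(q\|x)\le\rho\}.$$
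Here $\operatorname{kl}$ is the Bernoulli divergence, and $G(x)=1$ for $x>1$. For $\rho=0$ we have $G(x)=\min\{x,1\}$.

### 2.3 Misspecified Offline Data

**Assumption 2.1** (Misspecification). The dataset consists of $N$ independent trajectories of a behavior policy in a kernel $P$ with
$$\Big\|P_h(\cdot\mid s,a)-\sum_i\phi_i(s,a)\psi_{h,i}\Big\|_1\le\xi\qquad\text{for all }h,s,a.$$

This is Assumption 5.2 of Ma et al. Since $P$ need not have factors of its own, the ambiguity set stays centered at $\psi$.

A *design* is a law of a feature vector $\phi$. For a design, let
$$\Sigma=\mathbb E\,\phi\phi^\top,\qquad m_i=\mathbb E\,\phi_i,\qquad D=\operatorname{diag}(m_i).$$
Adding $\eta$ to the response changes the least-squares coefficients by $\Sigma^{-1}\mathbb E[\phi\eta]$. The largest change in coordinate $i$ over $|\eta|\le1$ is the *amplification*
$$L_i=\mathbb E\,\big|\mathbb 1_i^\top\Sigma^{-1}\phi\big|.$$
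The usual bound is Cauchy–Schwarz: $L_i\le\sqrt{(\Sigma^{-1})_{ii}}\le\lambda_{\min}(\Sigma)^{-1/2}$.

## 3 Motivating Example

Take the tent features $\phi_k(s)=\max\{0,1-|s-k|\}$ with anchors $k=0,\dots,n$. Fix $\alpha\in(0,1)$ and put $\bar\alpha=1-\alpha$. Suppose that the data contain the points $k+\bar\alpha$ for $k<n$, with weights $64^k$, and the point $n$, with weight $\alpha64^n$.

Least squares interpolates these points. Its coefficient errors therefore satisfy $\alpha f_k+\bar\alpha f_{k+1}=\eta_k$ and $f_n=\eta_n$. Solving this recursion and using Lemma C.1 gives the following.

| | Order of $\min_i m_i$ and $\lambda_{\min}(\Sigma)$ | Order of the usual bound | $\Sigma\succeq\kappa D$ holds with | $L_0$ |
|---|---|---|---|---|
| $\alpha=2/3$ | $64^{-n}$ | $8^n$ | $\kappa=25/43$ | $3-2^{1-n}$ |
| $\alpha=1/3$ | $64^{-n}$ | $8^n$ | $\kappa=2/11$ | $2^{n+2}-3$ |

The two designs are equally well explored up to constants. The first has bounded amplification. The second has amplification of order $(\min_i m_i)^{-1/6}$. The usual bound describes neither, because it treats $\kappa$ as a constant factor. We show next that $\kappa$ controls the exponent.

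## 4 Misspecification Amplification

### 4.1 Coverage Structure

**Assumption 4.1** ($(\kappa,m)$-explored dataset). At each step $h$, the design induced by the behavior policy satisfies $\Sigma\succeq\kappa D$ and $\min_i m_i\ge m$.

This splits the well-explored condition of Ma et al. into two parts, since the best constants satisfy $\kappa m\le\lambda_{\min}(\Sigma)\le m$. The mass $m\le1/d$ measures how rarely a factor occurs, and $\kappa$ measures how well the data separate the factors.

Hard aggregation has $\kappa=1$. For another example, take barycentric features on any triangulation in $\mathbb R^k$, with a data density that is constant on each cell. On a cell, $\mathbb E\phi_i=\frac1{k+1}$ and $\mathbb E\phi_i\phi_j=\frac{1+\delta_{ij}}{(k+1)(k+2)}$. Hence $\kappa=1/(k+2)$ works regardless of $d$ (Wathen, 1987).

For $q\ge2$, define
$$\Theta(q)=\max_{0\le x\le1}\big(\arctan x-\arctan x^{q-1}\big).$$
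This function is continuous and increases strictly from $0$ towards $\arctan 1$. For each $\kappa\in(0,1/2)$ there is thus a unique $p(\kappa)>2$ with $\sin^2\Theta(p(\kappa))=\kappa$. Set
$$A_\kappa(m)=\begin{cases}m^{-1/p(\kappa)},&\kappa<1/2,\\[2pt] \ell/\log\ell\quad\text{with }\ell=\max\{e,\log(1/m)\},&\kappa=1/2,\\[2pt] 1/(2\kappa-1),&\kappa>1/2.\end{cases}$$

**Theorem 4.1.** *Let $\kappa\in(0,1)$.*

*(a) Every design with $\Sigma\succeq\kappa D\succ0$ satisfies $L_i\le C_\kappa A_\kappa(m_i)$ for all $i$. For $\kappa>1/2$ one may take $C_\kappa=1$.*

*(b) For every $m\le m_\kappa$, some design with $\Sigma\succeq\kappa D$ and $\min_i m_i\ge m$ has $\max_iL_i\ge c_\kappa A_\kappa(m)$.*

The exponent $1/p(\kappa)$ falls continuously from $1/2$ to $0$ as $\kappa$ grows from $0$ to $1/2$. For example, $p(1/9)=4$ and $p(1/5)=6$. Indeed, with $z=1/x-x$, the tangent of the angle being maximized is $z/(z^2+2)$ for $q=4$ and $z/(z^2+1)$ for $q=6$.

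The proof uses the fact that $K=D^{-1}\Sigma$ is a reversible Markov kernel. We show that $K^{-1}$ is bounded on the mass-weighted space $\ell^q$ for $2\le q<p(\kappa)$. Optimizing over $q$ would lose a logarithm, so we treat $q=p(\kappa)$ directly with a truncated test function.

### 4.2 Distributionally Robust Value Iteration

We modify the DRVI-L algorithm of Ma et al. by regressing indicators of the next value in place of its exponential. The fitted values can then be repaired into a distribution function, which makes the value shift unnecessary. Let $\mathcal T=\{0,1/N,\dots,H\}$, let $\lfloor\cdot\rfloor_N$ round down to a multiple of $1/N$, and write $\phi_h^\tau=\phi(s_h^\tau,a_h^\tau)$.

**Algorithm 1.** Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$:

1. Compute $\Lambda_h=\sum_\tau\phi_h^\tau(\phi_h^\tau)^\top$ and $W_{h,i}^\tau=\mathbb 1_i^\top\Lambda_h^{-1}\phi_h^\tau$. If $\Lambda_h$ is singular, return any policy.
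2. For $t\in\mathcal T$, compute $\widetilde F_{h,i}(t)=\sum_\tau W_{h,i}^\tau\,\mathbb I\{\widehat V_{h+1}(s_{h+1}^\tau)\le t\}$.
3. Let $\widehat F_{h,i}(t)$ be $\max_{t'\le t}\widetilde F_{h,i}(t')$, clipped to $[0,1]$.
4. Set $\widehat w_{h,i}=\lfloor\sigma(\widehat F_{h,i})\rfloor_N$, using Lemma 2.1.
5. Set $\widehat Q_h=r_h+\phi^\top\widehat w_h$, let $\widehat\pi_h$ be greedy for $\widehat Q_h$, and set $\widehat V_h=\lfloor\max_a\widehat Q_h(\cdot,a)\rfloor_N$.

Since $\Lambda_h\mathbf 1=\sum_\tau\phi_h^\tau$, the weights $W_{h,i}^\tau$ sum to one. By induction, $\widehat F_{h,i}$ is a distribution function on $\mathcal T\cap[0,H-h]$.

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, and let $N\ge27(\kappa m)^{-2}\log(6dH/\delta)$. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\operatorname{SubOpt}(\widehat\pi)\le H^2\,G\Big(C_\kappa A_\kappa(m)\,\xi+\sqrt{\frac{\zeta}{\kappa mN}}\Big),$$
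*where $\zeta=(d+1)\log(HN+1)+\log(4dH/\delta)$.*

### 4.3 Lower Bound

**Theorem 4.3.** *Let $\kappa\in(0,1)$, $m\le m_\kappa$, $C_\kappa\log(1/m)\le d\le1/(6m)$, $H\ge2$, $\rho\ge0$ and $\xi\in(0,1]$. There are two instances satisfying Assumptions 2.1 and 4.1 with the following properties.*

- *They have two states and share their features, linear rewards and behavior policy.*
- *Their datasets have the same law for every $N$.*
- *Every policy has, in at least one of them,*
$$\operatorname{SubOpt}(\pi)\ge c_\kappa\min\big\{H,\ H^2G(A_\kappa(m)\xi)\big\}.$$

Every algorithm therefore suffers this loss with probability at least $1/2$ in one of the instances. Since $G$ is concave and $\operatorname{SubOpt}\le H$, Theorems 4.2 and 4.3 identify the minimax error floor, up to constants depending only on $\kappa$, as
$$\min\big\{H,\ H^2G(A_\kappa(m)\xi)\big\}.$$
When $m$ is of order $1/d$, the amplification in the three regimes is $d^{1/p(\kappa)}$, $\log d/\log\log d$ and a constant. We do not claim that the statistical term in Theorem 4.2 is sharp, or that the constants are uniform near $\kappa=1/2$.

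In particular, well-explored data alone cannot give the floor of order $H^2\xi$ in Theorem 5.2 of Ma et al. (We do not impose their additional assumption on the dual variable.) Their proof bounds $\|\sum_\tau\phi_h^\tau\|^2_{(\Lambda_h+I)^{-1}}$ by $d$. Cauchy–Schwarz against $\mathbf 1$ shows that this quantity is at least $N^2/(N+d)$.

## 5 Extensions

### 5.1 Partial Coverage

Theorem 4.1(a) bounds each coordinate by its own mass. Pessimism (Jin, Yang and Wang, 2021) then lets us pay only for the factors that the optimal policy uses. Suppose that $\xi$ is known, and put
$$\varepsilon_{h,i}=\tfrac\xi2\sum_\tau|W_{h,i}^\tau|+\sqrt{\tfrac\zeta2(\Lambda_h^{-1})_{ii}}.\tag{1}$$
Replace step 4 of Algorithm 1 by
$$\widehat w_{h,i}=\big\lfloor\big(\sigma(\widehat F_{h,i})-(H-h)G(\varepsilon_{h,i})\big)_+\big\rfloor_N.$$

**Theorem 5.1.** *Let Assumption 2.1 hold, and let $N_{h,i}=\sum_\tau\phi_i(s_h^\tau,a_h^\tau)$. With probability at least $1-\delta$, if $\Lambda_h\succeq\kappa\operatorname{diag}(N_{h,i})\succ0$ for all $h$, then the pessimistic algorithm satisfies*
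$$\operatorname{SubOpt}(\widehat\pi)\le\frac{2H}N+2H\max_{P'\in\mathcal P}\sum_{h,i}\mathbb E_{\pi^*,P'}[\phi_i(s_h,a_h)]\;G\Big(C_\kappa A_\kappa\big(\tfrac{N_{h,i}}N\big)\xi+\sqrt{\tfrac{\zeta}{\kappa N_{h,i}}}\Big).$$

### 5.2 A Known Transition Kernel

The instances of Theorem 4.3 contain an action that the behavior policy never plays. Without $d$-rectangularity, such a gap in the data is needed for amplification. Suppose that two kernels are within $\xi$ at every $(s,a)$. By Lemma D.2, an optimal policy for the $(s,a)$-rectangular KL problem around one is $H^2G(\xi/2)$-optimal for the other. This includes the non-robust case. The $d$-rectangular problem behaves differently.

**Theorem 5.2.** *Take the parameters of Theorem 4.3 with $\rho>0$. There are two exact soft-aggregation MDPs with the same features and linear rewards such that:*

- *their kernels are within $\xi$ in $\ell_1$ at every $(h,s,a)$;*
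- *a common behavior policy visits every $(h,s,a)$ and satisfies Assumption 4.1 in both;*
- *every policy has, in at least one of them,*
$$\operatorname{SubOpt}(\pi)\ge c_\kappa H^2\min\big\{G(A_\kappa(m)\xi),\ 1/H,\ \rho\big\}.$$

If $P$ is the first kernel, both sets of factors satisfy Assumption 2.1. For $\rho\ge1/H$, exact knowledge of $P$ thus leaves the order of the minimax floor unchanged. The $d$-rectangular set is less conservative than the $(s,a)$-rectangular one, but its optimal policy can be far more sensitive to the nominal kernel.

## A Proof of Theorem 4.1(a)

The matrix $\Sigma$ is symmetric and entrywise nonnegative, with row sums $m_i$. Hence $K=D^{-1}\Sigma$ is stochastic. Let $|\eta|\le1$ and $f=\Sigma^{-1}\mathbb E[\phi\eta]$. Then
$$Kf=z,\qquad z_i=\mathbb E[\phi_i\eta]/m_i\in[-1,1].$$
We must bound $|f_i|$.

Inner products and norms below are weighted by the probability vector $(m_i)$. Define
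$$\mathcal E(f,g)=\langle f,g\rangle-\langle Kf,g\rangle=\tfrac12\sum_{i,j}\Sigma_{ij}(f_i-f_j)(g_i-g_j).$$
The hypothesis $\Sigma\succeq\kappa D$ says that
$$\mathcal E(g,g)\le(1-\kappa)\|g\|_2^2\qquad\text{for all }g.\tag{2}$$

**Lemma A.1.** *Let $\chi$ be odd and positive on $(0,\infty)$. Suppose that $r^{q-1}\le\chi(ru)/\chi(u)\le r$ for all $u>0$ and $r\in(0,1]$. Put $g(x)=\operatorname{sgn}(x)\sqrt{x\chi(x)}$. Then*
$$0\le(x-y)(\chi(x)-\chi(y))\le\sec^2\theta(x,y)\,(g(x)-g(y))^2,$$
*where $\theta(x,y)\in[0,\Theta(q)]$ is defined as follows. If $xy\ge0$, then $\theta=0$. Otherwise write $\{|x|,|y|\}=\{u,ru\}$ with $r\le1$, and set*
$$\theta=\arctan\sqrt r-\arctan\sqrt s,\qquad s=\chi(ru)/\chi(u).$$

*Proof.* The first inequality holds because $\chi$ is increasing. If $xy\ge0$, the second reduces to $x\chi(y)+y\chi(x)\ge2g(x)g(y)$, which is the AM–GM inequality. If $xy<0$, then
$$\frac{(x-y)(\chi(x)-\chi(y))}{(g(x)-g(y))^2}=\frac{(1+r)(1+s)}{(1+\sqrt{rs})^2}=\sec^2\theta.$$
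Finally, $r^{q-1}\le s\le r$ gives $0\le\theta\le\Theta(q)$. ∎

For any such $\chi$, testing $Kf=z$ against $\chi(f)$ gives
$$\langle z,\chi(f)\rangle=\|g(f)\|_2^2-\mathcal E(f,\chi(f)).\tag{3}$$

**Lemma A.2.** *If $q\ge2$ and $\sin^2\Theta(q)<\kappa$, then $\|f\|_q\le\big(1-(1-\kappa)\sec^2\Theta(q)\big)^{-1}$.*

*Proof.* Take $\chi(x)=x|x|^{q-2}$, so that $\|g(f)\|_2^2=\|f\|_q^q$. By Lemma A.1 and (2), the right side of (3) is at least $\big(1-(1-\kappa)\sec^2\Theta(q)\big)\|f\|_q^q$. By Hölder's inequality, the left side is at most $\|f\|_q^{q-1}$. ∎

**Case $\kappa>1/2$.** The diagonal of $\Sigma\succeq\kappa D$ gives $K_{ii}\ge\kappa$. At a coordinate where $|f_i|$ is largest,
$$1\ge|z_i|\ge(2K_{ii}-1)|f_i|\ge(2\kappa-1)|f_i|.$$

**Case $\kappa=1/2$.** Let $q\ge e$ and $\epsilon=\log q/(4q)\le1/2$. If $x\le1-\epsilon$, then $\arctan x\le\pi/4-\epsilon/2$. If $x>1-\epsilon$, then
$$\arctan x^{q-1}\ge\tfrac\pi4(1-\epsilon)^q\ge\tfrac\pi4q^{-1/2}\ge\epsilon/2.$$
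Thus $\Theta(q)\le\pi/4-\epsilon/2$, and
$$1-\tfrac12\sec^2\Theta(q)\ge\tfrac12\cos2\Theta(q)\ge\tfrac12\sin\epsilon\ge\epsilon/\pi.$$
Lemma A.2 gives $|f_i|\le m_i^{-1/q}\|f\|_q\le4\pi m_i^{-1/q}q/\log q$. Choose $q=\max\{e,\log(1/m_i)\}$, so that $m_i^{-1/q}\le e$.

**Case $\kappa<1/2$.** Let $p=p(\kappa)$ and $\theta_*=\Theta(p)$, so that $\sec^2\theta_*=1/(1-\kappa)$. Fix $i$. Changing signs if necessary, we may assume $t:=f_i\ge2$, since $|f_i|<2$ needs no proof. Set
$$M=t\tan^2(\theta_*/2)\le t/3,\qquad\chi(x)=x\min\{|x|,M\}^{p-2}.$$
This $\chi$ satisfies the hypothesis of Lemma A.1 with $q=p$. Write $J_{jk}=(f_j-f_k)(\chi(f_j)-\chi(f_k))$. By (2) and (3),
$$\langle z,\chi(f)\rangle\ge\tfrac12\sum_{j,k}\Sigma_{jk}\Big[\sec^2\theta_*\,\big(g(f_j)-g(f_k)\big)^2-J_{jk}\Big].\tag{4}$$
Every bracket is nonnegative by Lemma A.1.

*Step 1: the brackets in row $i$ have slack.* We claim that $\theta(f_i,f_k)\le\theta_*/2$ for all $k$. The angle is zero if $f_k\ge0$. It is also zero if $f_k\le-M$, because then $s=r$. In the remaining case $r<M/t$, so $\theta\le\arctan\sqrt r\le\theta_*/2$. Hence the $(i,k)$ bracket is at least $\omega J_{ik}$, where
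$$\omega=\frac{\cos^2(\theta_*/2)}{\cos^2\theta_*}-1>0.$$

*Step 2: row $i$ has large energy.* If $|f_k|\ge M$, then $J_{ik}=M^{p-2}(t-f_k)^2$. If $|f_k|<M$, then $M\le t/3$ gives
$$\chi(t)-\chi(f_k)\ge M^{p-2}(t-M)\ge\tfrac12M^{p-2}(t-f_k).$$
In both cases $J_{ik}\ge\frac12M^{p-2}(t-f_k)^2$. Moreover, $\sum_kK_{ik}(t-f_k)=t-z_i\ge t/2$. By Jensen's inequality,
$$\sum_k\Sigma_{ik}J_{ik}\ge m_iM^{p-2}t^2/8.$$

*Step 3: the left side of (4) is bounded.* Let $q=\max\{2,p-1\}<p$. Since $|\chi(x)|\le|x|^{p-1}$, Lemma A.2 gives
$$\langle z,\chi(f)\rangle\le\|f\|_q^{p-1}\le C_\kappa.$$

Keeping only row $i$ in (4), we obtain $\omega m_iM^{p-2}t^2/16\le C_\kappa$. As $M/t$ depends only on $\kappa$, this gives $t\le C_\kappa m_i^{-1/p}$. ∎

## B Proof of Theorems 4.2 and 5.1

**Lemma B.1.** *With probability at least $1-\delta/2$, if all $\Lambda_h$ are invertible, both versions of the algorithm satisfy*
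$$\big|\sigma(\widehat F_{h,i})-\sigma(F_{h,i}^{\widehat V_{h+1}})\big|\le(H-h)G(\varepsilon_{h,i})\qquad\text{for all }h,i,$$
*where $\varepsilon_{h,i}$ is given by (1).*

*Proof.* The case $h=H$ is trivial. For $h<H$, the function $\widehat V_{h+1}$ is determined by $\widehat w_{h+1}\in\mathcal T^d$. The sets $\{\widehat V_{h+1}\le t\}$ with $t\in\mathcal T$ therefore belong to a fixed family of at most $(HN+1)^{d+1}$ sets.

Fix a set $E$ in this family and condition on all step-$h$ state-action pairs. The next states are then independent, and $\sum_\tau(W_{h,i}^\tau)^2=(\Lambda_h^{-1})_{ii}$. By Hoeffding's inequality, except with probability $2e^{-\zeta}$,
$$\Big|\sum_\tau W_{h,i}^\tau\big(\mathbb I\{s_{h+1}^\tau\in E\}-P_h(E\mid s_h^\tau,a_h^\tau)\big)\Big|\le\sqrt{\tfrac\zeta2(\Lambda_h^{-1})_{ii}}.$$
A union bound over $h,i,E$ costs at most $\delta/2$.

By Assumption 2.1, $P_h(E\mid s,a)$ is within $\xi/2$ of $\sum_j\phi_j(s,a)\psi_{h,j}(E)$. Also $\sum_\tau W_{h,i}^\tau\phi_h^\tau=\mathbb 1_i$. Hence $\widetilde F_{h,i}$ is within $\varepsilon_{h,i}$ of $F_{h,i}^{\widehat V_{h+1}}$ on $\mathcal T$. Taking running maxima and clipping does not increase the uniform distance to a distribution function. Lemma D.2 finishes the proof. ∎

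**Lemma B.2.** *Under the hypotheses of Theorem 4.2, with probability at least $1-\delta/2$, all $\Lambda_h$ are invertible and*
$$\varepsilon_{h,i}\le\varepsilon:=C_\kappa A_\kappa(m)\xi+\sqrt{\zeta/(\kappa mN)}\qquad\text{for all }h,i.$$

*Proof.* Fix $h$ and put $c=\kappa m\le\lambda_{\min}(\Sigma)$. The matrix $Z=\Sigma^{-1/2}\Lambda_h\Sigma^{-1/2}/N$ is an average of independent positive semidefinite matrices with mean $I$ and norm at most $1/c$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\|Z-I\|>t)\le2de^{-cNt^2/3}\qquad\text{for }t\in(0,1].$$
Take $t=\sqrt c/3$. On the event $\|Z-I\|\le t$ we have $(\Lambda_h^{-1})_{ii}\le2/(cN)$. On the same event, $v=(N\Lambda_h^{-1}-\Sigma^{-1})\mathbb 1_i$ satisfies
$$\frac1N\sum_\tau(v^\top\phi_h^\tau)^2=\mathbb 1_i^\top\Sigma^{-1/2}(I-Z)^2Z^{-1}\Sigma^{-1/2}\mathbb 1_i\le\frac{t^2}{(1-t)c}\le\frac14.$$

The variables $|\mathbb 1_i^\top\Sigma^{-1}\phi_h^\tau|$ lie in $[0,1/c]$ and have mean $L_i$. By Hoeffding's inequality, their average is at most $L_i+1/2$ except with probability $e^{-c^2N/2}$. Together these bounds give
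$$\sum_\tau|W_{h,i}^\tau|\le L_i+1\le2L_i,$$
where we used $L_i\ge\mathbb 1_i^\top\Sigma^{-1}\mathbb E\phi=1$. The total failure probability is at most $3dHe^{-c^2N/27}\le\delta/2$. Now apply Theorem 4.1(a), noting that $A_\kappa$ is nonincreasing. ∎

*Proof of Theorem 4.2.* On the events of both lemmas,
$$\|\widehat Q_h-\mathbb B_h\widehat V_{h+1}\|_\infty\le(H-h)G(\varepsilon)+1/N.$$
Since $\mathbb B_h$ is nonexpansive and $\widehat\pi$ is greedy, backward induction shows that $V_1^*$ and $V_1^{\widehat\pi}$ are both within $\sum_h[(H-h)G(\varepsilon)+2/N]$ of $\widehat V_1$. Thus
$$\operatorname{SubOpt}(\widehat\pi)\le H(H-1)G(\varepsilon)+4H/N.$$
Finally, $N\ge16$ gives $4/N\le N^{-1/2}\le G(\varepsilon)$. ∎

*Proof of Theorem 5.1.* On the event of Lemma B.1,
$$0\le\mathbb B_h\widehat V_{h+1}-\widehat Q_h\le2H\sum_i\phi_iG(\varepsilon_{h,i})+1/N.$$
The left inequality and monotonicity give $\widehat V_1\le V_1^{\widehat\pi}$.

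Let $P'\in\mathcal P$ attain the minimum in $\mathbb B_h\widehat V_{h+1}$ at every step. For $a=\pi_h^*(s)$,
$$(V_h^*-\widehat V_h)(s)\le\mathbb E_{P'_h(\cdot\mid s,a)}[V_{h+1}^*-\widehat V_{h+1}]+2H\sum_i\phi_i(s,a)G(\varepsilon_{h,i})+\frac2N.$$
Unroll this recursion. Theorem 4.1(a), applied to the empirical design, gives $\sum_\tau|W_{h,i}^\tau|\le C_\kappa A_\kappa(N_{h,i}/N)$. The hypothesis also gives $(\Lambda_h^{-1})_{ii}\le1/(\kappa N_{h,i})$. Substituting both into (1) proves the claim. ∎

## C Proof of Theorems 4.1(b), 4.3 and 5.2

### C.1 The Designs

Let $\alpha\in(0,1)$, $\bar\alpha=1-\alpha$ and $B>1$, with $\alpha\sqrt B>\bar\alpha$. The *ladder* on factors $0,\dots,n$ is the design with atoms
$$y_k=\alpha\mathbb 1_k+\bar\alpha\mathbb 1_{k+1}\quad(k<n),\qquad y_n=\mathbb 1_n.$$
Their weights are proportional to $B^k$ for $k<n$ and to $\alpha B^n$ for $k=n$.

Define $u_n=1$ and $\alpha u_k=\bar\alpha u_{k+1}+1$. Since $u_{n-1}\ge u_n$ and the recursion is monotone, $u_0\ge u_1\ge\dots\ge u_n$. The vector $f$ with $f_k=(-1)^ku_k$ satisfies
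$$|y_k^\top f|=1\qquad\text{for all }k.\tag{5}$$
Taking $\eta=\phi^\top f$ shows that $L_0\ge u_0$.

**Lemma C.1.** *The ladder has $\min_k m_k\ge\alpha(B-1)B^{-n-1}$ and $\Sigma\succeq\kappa_0D$, where*
$$\kappa_0=\frac{(\alpha\sqrt B-\bar\alpha)^2}{\alpha B+\bar\alpha}.$$

*Proof.* Work with unnormalized weights. The mass of factor $0$ is $\alpha$, and that of factor $k\ge1$ is $B^{k-1}(\alpha B+\bar\alpha)$. The total is at most $B^{n+1}/(B-1)$. This proves the first claim.

For any vector $v$, the AM–GM inequality gives
$$(\alpha v_k+\bar\alpha v_{k+1})^2\ge\Big(\alpha^2-\frac{\alpha\bar\alpha}{\sqrt B}\Big)v_k^2+\big(\bar\alpha^2-\alpha\bar\alpha\sqrt B\big)v_{k+1}^2.$$
Multiply by $B^k$, sum over $k<n$, and add $\alpha B^nv_n^2$. The coefficients are as follows.

- For $0<k<n$, the coefficient of $v_k^2$ is $B^{k-1}(\alpha\sqrt B-\bar\alpha)^2$.
- For $k=n$ it is at least this expression, because $\alpha\ge\alpha^2-\alpha\bar\alpha/\sqrt B$.
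- For $k=0$ it is $\alpha(\alpha\sqrt B-\bar\alpha)/\sqrt B\ge\alpha\kappa_0$.

Each coefficient is therefore at least $\kappa_0$ times the corresponding mass. ∎

**Lemma C.2.** *For $m\le m_\kappa$ there is a ladder with $\kappa_0\ge\kappa$, all masses at least $6m$, $\min\{\alpha,\bar\alpha\}\ge c_\kappa$, $2\le n\le C_\kappa\log(1/m)$, and $u_0\ge c_\kappa A_\kappa(m)$.*

*Proof.* First let $\kappa<1/2$ and $p=p(\kappa)$, and let $x\in(0,1)$ attain $\Theta(p)$. Take $\alpha=x^2/(1+x^2)$ and $B=x^{-2p}$. Then $\alpha\sqrt B/\bar\alpha=x^{2-p}>1$, and
$$\kappa_0=\frac{(x-x^{p-1})^2}{(1+x^2)(1+x^{2p-2})}=\sin^2\Theta(p)=\kappa.$$
Choose the largest $n$ with $\alpha(B-1)B^{-n-1}\ge6m$. Then $u_0\ge(\bar\alpha/\alpha)^n=B^{n/p}\ge c_\kappa m^{-1/p}$.

For the other cases, note that $\alpha\ge1/2$ and $B\ge4$ give
$$\kappa_0\ge\frac{\alpha B-\sqrt B}{B+1}\ge\alpha-\frac2{\sqrt B}.$$
If $\kappa>1/2$, take $\alpha=(1+\kappa)/2$, $B=16/(1-\kappa)^2$ and $n=2$, and use $u_0\ge1$.

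If $\kappa=1/2$, take $\alpha=1/2+1/n$ and $B=4n^2$, with $n\ge4$. Since $\bar\alpha/\alpha\le1-2/n$,
$$u_0\ge\frac{1-(\bar\alpha/\alpha)^n}{\alpha-\bar\alpha}\ge\frac n3.$$
All masses are at least $(4n^2)^{-n}/4$. The largest $n$ for which this is at least $6m$ has order $\log(1/m)/\log\log(1/m)$. ∎

This proves Theorem 4.1(b).

### C.2 The Instances

We prove Theorems 4.3 and 5.2 together, using the ladder of Lemma C.2.

**Step 1: states, actions and rewards.** There are two states, *live* and *dead*, each with initial probability $1/2$. The $d$ factors are the $n+1$ ladder factors, $d-n-2\ge1$ *safe* factors, and one dead factor. The dead factor is the point mass at the dead state, and every action at that state uses only this factor. Any other factor $i$ moves to the dead state with probability $\mu_i$ and to the live state otherwise.

At the live state there is one action with feature $y_k$ for each $k$. There is also one safe action with feature $\mathbb 1_i$ for each safe factor $i$. Rewards are $\phi^\top\vartheta$, where $\vartheta$ is $1$ on the safe factors and $0$ elsewhere, with the following exceptions.

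- For Theorem 4.3, set $\vartheta_0=1$ and add a *test* action with feature $\mathbb 1_0$.
- For Theorem 5.2, set $\vartheta_0=\vartheta_1=1$ and call $y_0$ the test action.

In both cases the test and safe actions pay $1$, and all other actions pay at most $\alpha$.

**Step 2: the two sets of factors.** Let
$$\lambda=\min\{G(u_0\xi),\ \bar\alpha/(4H)\}.$$
For Theorem 5.2, include $\alpha\rho/4$ in this minimum as well. By Lemma D.1 we can choose $\xi'\le\xi$ with $G(u_0\xi')=\lambda$. Put $x_k=u_k\xi'\le\lambda$, and define instances $0$ and $1$ by
$$\mu_k^{(0)}=x_k/2,\qquad\mu_k^{(1)}=\begin{cases}0,&k\text{ even},\\x_k,&k\text{ odd}.\end{cases}$$

The dead state has value zero, so the adversary always raises $\mu_i$ to $G(\mu_i)$. Each robust problem is thus an ordinary MDP, in which an action leads from the live to the dead state with probability $\sum_i\phi_iG(\mu_i)$. Call this its *risk*.

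Let $\gamma$ be the risk of the test action in instance $0$ minus its risk in instance $1$. For Theorem 4.3, concavity gives $\gamma=G(x_0/2)\ge\lambda/2$. For Theorem 5.2 we have $G(x_1)\le\lambda\le\alpha\rho/4$, so Lemma D.1 gives
$$\gamma=\alpha G(x_0/2)-\bar\alpha\big(G(x_1)-G(x_1/2)\big)\ge\frac{\alpha\lambda}2-\frac{\alpha\lambda}4.$$
In both cases $\alpha\lambda/4\le\gamma\le\lambda$.

Give all safe factors the same $\mu_i$ in both instances, chosen so that their risk is the midpoint of the two risks of the test action. All risks, and all $\mu_i$, are then at most $\lambda$.

**Step 3: the assumptions hold.** On the ladder factors, $\mu^{(0)}-\mu^{(1)}=\xi'f/2$. By (5), the two linear kernels are at $\ell_1$ distance $\xi'$ on each action $y_k$. They agree on the safe actions and at the dead state. For Theorem 5.2, this covers all state-action pairs.

For Theorem 4.3, let both data kernels equal the linear kernel of instance $0$, except at the test action, where each equals its own linear kernel. Assumption 2.1 then holds in both instances.

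At the live state, the behavior policy samples from the ladder with probability $1/2$, and otherwise plays a uniform safe action. At the dead state it plays uniformly. In Theorem 4.3 it never plays the test action at the live state, so the two datasets have the same law. In Theorem 5.2 it visits every state-action pair.

Under any policy, in the data kernel or in the worst-case kernel, the live state has probability at least $\frac12(1-\lambda)^H\ge\frac38$ at every step. Hence each ladder factor has mass at least $\frac3{16}\cdot6m\ge m$, and each safe factor has mass at least $\frac3{16d}\ge m$. The dead factor has mass at least $1/2$. The inequality $\Sigma\succeq\kappa D$ holds for the ladder and for point masses at vertices, so it holds for their mixtures. This verifies Assumption 4.1.

**Step 4: no policy is good for both instances.** Let $v_h$ be the optimal value of the live state. Always playing safe shows that $\frac34(H-h)\le v_{h+1}\le H$.

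Call the safe actions *correct* in instance $0$, and the test action correct in instance $1$. Compared with a correct action at step $h$:

- an incorrect test or safe action loses $\frac\gamma2v_{h+1}\ge\frac38\gamma(H-h)$ in optimal $Q$-value;
- every other action loses at least $\bar\alpha-\lambda H\ge3\lambda H\ge\frac38\gamma(H-h)$.

The performance difference identity now gives, in instance $j$,
$$\operatorname{SubOpt}_j(\pi)\ge\frac38\sum_h\frac38\gamma(H-h)\big(1-\pi_h(\text{correct in }j\mid\text{live})\big).$$
The two sets of correct actions are disjoint. For $H\ge2$, it follows that
$$\operatorname{SubOpt}_0(\pi)+\operatorname{SubOpt}_1(\pi)\ge\frac9{64}\gamma\,\frac{H(H-1)}2\ge\frac{\gamma H^2}{32}.$$
One of the two terms is therefore at least $\alpha\lambda H^2/256$. Finally, Lemma C.2 and concavity give $G(u_0\xi)\ge c_\kappa G(A_\kappa(m)\xi)$. Substituting the definition of $\lambda$ proves both theorems. ∎

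## D Auxiliary Lemmas

**Lemma D.1.** *The function $G$ is continuous, concave and nondecreasing, with $G(0)=0$ and $G(x)\ge\min\{x,1\}$. If $x,\epsilon\in(0,1)$ and $G(x)\le\epsilon\rho$, then $G(x/2)\ge(1-\epsilon)G(x)$.*

*Proof.* Joint convexity of $\operatorname{kl}$ makes $G$ concave on $[0,1]$. Its maximum is $G(1)=1$, so it is nondecreasing, and its constant extension is concave. The choice $q=x$ gives $G(x)\ge x$ on $[0,1]$. Concavity gives continuity away from zero. At zero, continuity follows from $\operatorname{kl}(q\|x)\ge q\log(1/x)-\log2$.

For the last claim, let $q=(1-\epsilon)G(x)+\epsilon x\le G(x)$. Convexity gives $\operatorname{kl}(q\|x)\le(1-\epsilon)\rho$. Hence
$$\operatorname{kl}(q\|x/2)\le\operatorname{kl}(q\|x)+q\log2\le\rho,$$
so $G(x/2)\ge q\ge(1-\epsilon)G(x)$. ∎

**Lemma D.2.** *Let $F,F'$ be distribution functions of finitely supported laws on $[0,b]$, with $\|F-F'\|_\infty\le\varepsilon$. Then $|\sigma(F)-\sigma(F')|\le b\,G(\varepsilon)$.*

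*Proof.* Let $\mathcal Z$ be the set of probability densities $z$ on $[0,1]$ with $\int z\log z\le\rho$. Then
$$\sigma(F)=\inf_{z\in\mathcal Z}\int_0^1z(u)F^{-1}(u)\,du=\inf_{z\in\mathcal Z}\int_0^b\Big(1-\int_0^{F(t)}z(u)\,du\Big)dt.$$
For the first equality, note that the densities that are constant on the level sets of $F^{-1}$ represent exactly the KL ball around $F$. Averaging any other density over these sets preserves the objective and does not increase $\int z\log z$.

Now fix $z\in\mathcal Z$ and an interval $I$ of length at most $\varepsilon$. The data processing inequality gives $\operatorname{kl}(\int_Iz\,\|\,|I|)\le\rho$, so $\int_Iz\le G(\varepsilon)$. Apply this to the interval between $F(t)$ and $F'(t)$. For each $z$ the two objectives differ by at most $b\,G(\varepsilon)$, and hence so do their infima. ∎
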